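# Reductions from ranking with ties to classification

Claude

*Autonomous unpublished manuscript*

**Abstract** A deterministic reduction from AUC ranking to pairwise classification can be forced to double the regret if it must order every pair. We find the optimal regret transform when pairs may be left tied, at the usual cost of half a mistake. For a scoring function it is $r\mapsto\frac32r$. For a scoring function with a margin, which ties two instances whose scores are close, it is $r\mapsto\frac54r$. Giving each instance its own margin brings no further gain. The bounds hold for arbitrary distributions, and the reductions run in polynomial time.

**Keywords** Ranking · Reductions · Ties · Tournaments · Semiorders

## 1 Introduction

We are given a set of instances with hidden labels 0 and 1, and we want to place the 0s ahead of the 1s. A classifier tells us, for each pair, which instance it believes should go first. Its answers form a tournament, which may contain cycles.

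Balcan et al. (2008) proved that sorting by the number of wins in this tournament, an algorithm they call DEGREE, turns a classification regret of $r$ into a regret of at most $2r$ for the area under the ROC curve (AUC). Ailon and Mohri (2007) showed that no deterministic way of choosing an ordering does better, while randomized quick-sort achieves factor 1 in expectation.

These results require the output to take a side on every pair. The AUC does not require this: in its standard definition, a tie between a 0 and a 1 counts as half a mistake (Hanley and McNeil 1982). The distinction matters for the lower bound of Ailon and Mohri, which uses a directed 3-cycle. Declaring the three instances tied matches the classifier's loss under every labeling.

So how much of the factor 2 is the price of consistency, and how much is the price of breaking ties? Simply tying the instances that have equal numbers of wins gains nothing in the worst case (Sect. 5). We show that ties introduced deliberately remove up to three quarters of the excess regret.

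**Relation to models of indifference** There are four classical ways to relax a linear order (see Fishburn 1985). Each includes the ones before it.

- A *weak order* gives every instance a score and ties equal scores.
- A *semiorder* (Luce 1956) ties two instances when their scores are within a fixed margin.
- An *interval order* gives every instance an interval and ties overlapping intervals.
- A *partial order* asks only that strict preferences be transitive.

The first three can be reported with one or two numbers per instance, whereas a general partial order takes $\Theta(n^2)$ bits on $n$ instances.

**Results** The table gives the smallest $C$ for which a deterministic reduction with the stated kind of output has regret transform $r\mapsto Cr$. The same constants apply to losses.

| Output | Optimal $C$ | Source |
|---|---|---|
| Linear order | $2$ | Balcan et al. (2008), Ailon and Mohri (2007) |
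| Weak order | $3/2$ | Theorems 3 and 4 |
| Semiorder | $5/4$ | Theorems 1 and 4 |
| Interval order | $5/4$ | Theorems 1 and 4 |
| Partial order | $1$ | a consequence of Avery (1978); see Sect. 4 |

The three middle rows are, to our knowledge, new. The main result is the one for semiorders. In combinatorial form (Theorem 2), it says that every tournament has a single semiorder that makes at most $5/4$ times as many mistakes as the tournament on every bipartition of the vertices. There is no additive error, and the constant is attained on four vertices as well as on arbitrarily large sets.

Section 6 extends the theorem to outputs that grade each pair on a scale of $q$ levels. The optimal factor is $1+\frac1{q-1}$ for even $q$ and $1+\frac1{2(q-1)}$ for odd $q$. A neutral level thus halves the excess, and three levels are strictly better than four.

## 2 Preliminaries

**Preferences** Let $U$ be a set of $n$ instances. A *preference* on $U$ assigns a number $p(i,j)\in[0,1]$ to each ordered pair of distinct elements, with $p(i,j)+p(j,i)=1$. A *tournament* is a preference with values in $\{0,1\}$. A strict partial order $\succ$ is identified with the preference that has $p(i,j)=1$ when $i\succ j$, and $p(i,j)=\frac12$ when $i$ and $j$ are incomparable, or *tied*.

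The order is a weak order if there is $s\in\mathbb R^U$ with $i\succ j\iff s_i>s_j$. It is a semiorder if there is $s$ with $i\succ j\iff s_i>s_j+1$. It is an interval order if there are closed intervals $I_i$ such that $i\succ j$ exactly when $I_i$ lies entirely to the right of $I_j$.

**Ranking** We use the model of Balcan et al. (2008). An AUC problem is a distribution $D$ over pairs $(U,y)$, where $U$ is a subset of a finite instance space and $y\in\{0,1\}^U$ is a non-constant labeling. No independence is assumed. The loss of a preference is

$$l(p,y)=\frac1{Z(y)}\sum_{i\ne j}(y_i-y_j)_+\,p(i,j),\qquad Z(y)=\sum_{i\neq j}(y_i-y_j)_+ .$$

For a weak order this is $1-\mathrm{AUC}$. A *rule* $\pi$ chooses a preference $\pi_U$ for each $U$. Its regret $r_{\rm AUC}(\pi,D)$ is $\mathbf E\,l(\pi_U,y)$ minus the least value of this expectation over rules that choose linear orders.

**Classification** The induced binary problem $D'$ draws $(U,y)$ from $D$, draws an ordered pair $(i,j)$ with probability proportional to $|y_i-y_j|$, and asks for $\mathbf 1(y_i<y_j)$ given $(i,j,U)$. The regret $r(c,D')$ of a classifier $c$ is its error rate minus the least possible error rate.

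As in the earlier work, we take $c(i,j,U)=1-c(j,i,U)$, so $c$ is a rule that chooses a tournament on each $U$. A *deterministic reduction* computes its output from $U$ and this tournament.

**Mistakes and degrees** For $x\in\mathbb R^U$ and $L\subseteq U$, write $x(L)=\sum_{i\in L}x_i$. The *degree* of $i$ in $p$ is $d_p(i)=\sum_{j\ne i}p(i,j)$. If $L$ is the set of 1s (the losers), the number of *mistakes* of $p$ is

$$M_p(L)=\sum_{i\in L}\sum_{j\notin L}p(i,j)=d_p(L)-\binom{|L|}2. \tag{1}$$

We say that $p$ *has factor $C$ against* a preference $T$ if $M_p(L)\le C\,M_T(L)$ for all $L\subseteq U$.

Call $x$ a *Landau vector* if $x(L)\ge\binom{|L|}2$ for all $L$, with equality for $L=U$. By (1), every degree vector is a Landau vector. Landau (1953) proved that every integral Landau vector is the degree vector of a tournament.

## 3 Ordering with a margin

This section gives the reduction to semiorders and its analysis.

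Call $-1$ and $1$ the *thresholds*, and call $s\in\mathbb R^U$ *generic* if no difference $s_i-s_j$ with $i\ne j$ is a threshold. Write $p_s$, $d_s$ and $M_s$ for the semiorder defined by $s$, its degrees and its mistakes. Given a tournament $T$, the *residual* of $s$ is

$$\rho=5d_T-4d_s .$$

This is an integer vector with $\rho(U)=\binom n2$. By (1),

$$\rho(L)-\binom{|L|}2=5M_T(L)-4M_s(L). \tag{2}$$

Hence $p_s$ has factor $5/4$ against $T$ exactly when $\rho$ is a Landau vector. Algorithm 1 starts with all pairs tied and moves the scores until this holds.

**Algorithm 1** MARGIN (unlabeled set $U$, classifier $c$)

1. Let $T$ be the tournament of $c$ on $U$, and set $s=0$.
2. While the residual of $s$ is not a Landau vector:
   - (a) Partition $U$ into sets $A$, $B$, $H$ of low, middle and high residual, as in Lemma 2.
   - (b) Slide and perturb the scores as in the proof of Theorem 2. This moves half a unit of degree from an element of $A$ to an element of $H$.
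3. Return the semiorder defined by $s$.

**Theorem 1** *For every distribution $D$ and every pairwise classifier $c$,*

$$r_{\rm AUC}(\mathrm{MARGIN}(\cdot,c),D)\le\tfrac54\,r(c,D').$$

*The same inequality holds between the AUC loss and the classification error.*

*Proof* By Theorem 2 below, the output on each $U$ has factor $5/4$ against the tournament of $c$. By Lemma 1, the two regrets are obtained from the mistakes of these two preferences using the same nonnegative weights. This proves the regret bound.

For losses, note that $l(p,y)=M_p(\{i:y_i=1\})/Z(y)$, and that the classification error is $\mathbf E\,l(c_U,y)$. □

The lemma is the regret decomposition of Balcan et al. (2008). We include a proof because we need it for fractional preferences.

**Lemma 1** *For each $U$ there are sets $L_1,\dots,L_{n-1}\subseteq U$ and weights $\gamma_1,\dots,\gamma_{n-1}\ge0$, depending only on $D$ and $U$, such that every rule $\pi$ satisfies*

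$$r_{\rm AUC}(\pi,D)=\mathbf E_U\sum_t\gamma_t\,M_{\pi_U}(L_t).$$

*Moreover, $r(c,D')=r_{\rm AUC}(c,D)$.*

*Proof* Fix $U$. Put $\lambda(i,j)=\mathbf E[(y_i-y_j)_+/Z(y)\mid U]$ and $\eta_i=\mathbf E[y_i/Z(y)\mid U]$. Then $\lambda(i,j)-\lambda(j,i)=\eta_i-\eta_j$. Number the elements so that $\eta_1\le\dots\le\eta_n$. The conditional loss of a preference $p$ is

$$\sum_{i\ne j}\lambda(i,j)p(i,j)=\sum_{i<j}\lambda(i,j)+\sum_{i<j}(\eta_j-\eta_i)\,p(j,i).$$

The last sum is nonnegative and vanishes for the linear order $1\succ\dots\succ n$, so it is the conditional regret. It equals $\sum_t\gamma_tM_p(L_t)$ with $\gamma_t=\eta_{t+1}-\eta_t$ and $L_t=\{t+1,\dots,n\}$.

In the binary problem, answering 1 on $(i,j,U)$ contributes $\lambda(i,j)/2$ to the conditional error, and answering 0 contributes $\lambda(j,i)/2$. So the conditional error of $c$ is its conditional loss as a preference, and the least conditional error is $\sum_{i<j}\lambda(i,j)$. □

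The lemma does not use that labels are binary. Our regret bounds for tournaments therefore also cover the multipartite loss of Balcan et al. (2008, Sect. 6), which is $l(p,y)$ with real labels.

We turn to the combinatorial statement.

**Theorem 2** *For every tournament $T$ there is a semiorder with factor $5/4$ against $T$. Algorithm 1 finds one in $O(n^3)$ rounds of $O(n\log n)$ operations each.*

The proof relies on a gap in the values of any integer vector that violates Landau's condition. Call a set $L$ *deficient* if $\rho(L)<\binom{|L|}2$.

**Lemma 2** *Let $\rho\in\mathbb Z^U$ satisfy $\rho(U)=\binom n2$, and suppose it is not a Landau vector. Then $U$ has a partition into $A$, $B$, $H$ such that $|B|\le1$, both $A$ and $A\cup B$ are deficient, and, with $a=|A|$,*

$$\rho\le a-2\ \text{ on }A,\qquad\rho=a\ \text{ on }B,\qquad\rho\ge a+1\ \text{ on }H.$$

*Proof* Let $\delta(L)=\rho(L)-\binom{|L|}2$, and let $A$ be a smallest set among those minimizing $\delta$. Then $\delta(A)<0$.

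For $i\in A$ we have $1\le\delta(A\setminus\{i\})-\delta(A)=a-1-\rho_i$. For $i\notin A$ we have $0\le\delta(A\cup\{i\})-\delta(A)=\rho_i-a$.

Let $B=\{i:\rho_i=a\}$ and let $H$ be the remaining elements. Adding two elements of $B$ to $A$ would change $\delta$ by $2a-(2a+1)=-1$, which is impossible. Thus $|B|\le1$ and $\delta(A\cup B)=\delta(A)$. □

*Proof of Theorem 2* Let $s$ be generic, suppose its residual $\rho$ is not a Landau vector, and take $A,B,H$ from Lemma 2. We construct a generic $s'$ whose residual is

$$\rho'=\rho-2e_h+2e_\ell\qquad\text{for some }h\in H,\ \ell\in A, \tag{3}$$

where $e_i$ is a unit vector. Since $\rho_h-\rho_\ell\ge3$, this gives

$$\|\rho'\|^2-\|\rho\|^2=8-4(\rho_h-\rho_\ell)\le-4 .$$

At $s=0$ we have $\|\rho\|^2\le9n^3$, so the algorithm stops after $O(n^3)$ rounds. By (2), its output has factor $5/4$.

The idea is to raise the scores in $H$ until some pair is about to change its relation. If that pair involves $A$, we obtain (3). If it involves the element of $B$, we carry that element along until a second pair is about to change, and then make both changes together. Their effects on the middle element cancel.

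*Sliding.* If $L$ is deficient, then (2) and $M_T(L)\ge0$ give $M_s(L)>0$. Consequently,

$$\text{every deficient }L\text{ has }i\notin L\text{ and }j\in L\text{ with }s_i-s_j<1. \tag{4}$$

Call a pair $(i,j)$ in $H\times A$, $H\times B$ or $B\times A$ a *contact* if the current score of $i$ minus that of $j$ is a threshold. Initially there are no contacts.

First raise all scores in $H$ at the same speed, and stop as soon as a contact appears. One does appear, by (4) applied to $A\cup B$.

If no contact at this moment ends in $A$, then $B=\{b\}$ and some $(h,b)$ is a contact. In that event, raise all scores in $H\cup B$ at the same speed, and stop as soon as a contact ending in $A$ appears. One does appear, because the pair given by (4) for $L=A$ has not yet reached a threshold, so its difference is still below 1. The contact $(h,b)$ persists during this second slide.

Let $s^*$ be the resulting scores. From now on, contacts are those of $s^*$. One of the following holds.

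- **Case 1.** There is a contact $(h,\ell)\in H\times A$.
- **Case 2.** There is no contact in $H\times A$, but $B=\{b\}$ and there are contacts $(h,b)$ and $(b,\ell)$.

Differences within each of $A$, $B$, $H$ have not changed. The differences on $H\times A$, $H\times B$ and $B\times A$ have not decreased and have not passed a threshold. In particular, each contact has reached its threshold from below.

*Perturbing.* Let $s'=s^*+\varepsilon u$, where $\varepsilon>0$ is small and $u_i\ne u_j$ for every contact $(i,j)$. Then $s'$ is generic. A contact with $u_i>u_j$ *flips*, meaning that $p_{s'}(i,j)=p_s(i,j)+\frac12$. Every other pair has the same relation in $p_{s'}$ as in $p_s$.

In both cases, set

$$u_h=1,\qquad u_\ell=-1,\qquad u=-2\ \text{ on }H\setminus\{h\},\qquad u=2\ \text{ on }A\setminus\{\ell\}.$$

If $B=\{b\}$, we will choose $|u_b|\le\frac32$. Then no contact involving $H\setminus\{h\}$ or $A\setminus\{\ell\}$ flips, and only $(h,\ell)$, $(h,b)$ and $(b,\ell)$ remain to be considered.

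In Case 1, the pair $(h,\ell)$ flips. If $B=\{b\}$, the pairs $(h,b)$ and $(b,\ell)$ are not both contacts: their differences add up to that of $(h,\ell)$, and a sum of two thresholds is never a threshold. Take $u_b=\frac32$ if $(h,b)$ is a contact, and $u_b=-\frac32$ otherwise. Then $(h,\ell)$ is the only pair that flips.

In Case 2, take $u_b=0$. Exactly $(h,b)$ and $(b,\ell)$ flip, so the degree of $b$ is unchanged.

In both cases $d_{s'}=d_s+\frac12e_h-\frac12e_\ell$, which is (3).

*Running time.* Between rounds, normalize the scores as follows. Shrink to 2 every larger gap between consecutive scores, and translate the least score to 0. Then replace each fractional part by $1/n$ times the number of scores with a smaller fractional part. These steps preserve the sign of every $s_i-s_j\pm1$.

The scores are now multiples of $1/n$ in $[0,2n]$. The slides are by multiples of $1/n$, so $\varepsilon=1/(5n)$ is small enough. The set $A$ is a prefix of the elements sorted by residual. Degrees and first contacts are found by sorting and binary search. A round therefore takes $O(n\log n)$ operations. □

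The semiorder can be chosen never to contradict DEGREE. Suppose that $d_T(i)\ge d_T(j)$ and $s_i<s_j$, and exchange the two scores. Since $d_s(i)\le d_s(j)$, the new values of $\rho_i$ and $\rho_j$ lie between the old ones and have the same sum. The Landau vectors form a convex set invariant under permutations, so the residual remains a Landau vector. Thus factor $5/4$ can be reached just by withdrawing some of the comparisons in the DEGREE ordering.

## 4 Upper bounds for weak orders and partial orders

For a weak order it suffices to cut the DEGREE ordering into consecutive bins. For a Landau vector $x$, write $M_x(S)=x(S)-\binom{|S|}2$. Algorithm 2 is called with $x=d_T$.

**Algorithm 2** SPLIT (set $V$, Landau vector $x$ on $V$)

1. If $|V|=1$, return $V$.
2. Find a partition of $V$ into nonempty sets $W,L$ minimizing $\mu=M_x(L)/(|L||W|)$.
3. If $\mu\ge\frac13$, return $V$ with all pairs tied.
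4. Set $x^W_i=x_i-(1-\mu)|L|$ for $i\in W$, and $x^L_i=x_i-\mu|W|$ for $i\in L$.
5. Return SPLIT$(W,x^W)$ followed by SPLIT$(L,x^L)$.

Among sets of a given size, $M_x$ is minimized by the elements with the smallest $x_i$. Step 4 preserves their order. So after one sort, each call does $O(|V|)$ work, and the total is $O(n^2)$.

**Theorem 3** *For every preference $T$, and in particular every tournament,* SPLIT$(U,d_T)$ *returns a weak order with factor $3/2$ against $T$. The resulting reduction has AUC regret at most $\frac32r(c,D')$.*

*Proof* We show by induction on $|V|$ that the output $p$ satisfies $M_p(S)\le\frac32M_x(S)$ for every $S\subseteq V$. This is clear for $|V|=1$. Otherwise $\mu\geq 0$ and

$$M_x(S)\ge\mu\,|S|\,|V\setminus S|\qquad\text{for all }S\subseteq V. \tag{5}$$

If $\mu\ge\frac13$, then $M_p(S)=\frac12|S||V\setminus S|\le\frac32M_x(S)$.

Suppose that $\mu<\frac13$. Substituting the definitions in Step 4 gives, for every $S$,

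$$M_x(S)=M_{x^W}(S\cap W)+M_{x^L}(S\cap L)+(1-\mu)|S\cap W||L\setminus S|+\mu|S\cap L||W\setminus S|. \tag{6}$$

For $S\subseteq L$, (5) and (6) give $M_{x^L}(S)\ge\mu|S||L\setminus S|\ge0$. For $S=L\cup R$ with $R\subseteq W$, they give $M_{x^W}(R)\ge\mu|R||W\setminus R|\ge0$, because $M_{x^L}(L)=0$ by the definition of $\mu$. Taking $S=V$ in (6) gives $M_{x^W}(W)=0$. So both recursive calls receive Landau vectors.

If they return $p^W$ and $p^L$, then

$$M_p(S)=M_{p^W}(S\cap W)+M_{p^L}(S\cap L)+|S\cap W||L\setminus S|.$$

Compare this with (6) term by term, using the induction hypothesis and $1\le\frac32(1-\mu)$. This proves the claim, and the regret bound follows from Lemma 1. □

We always have $\mu\le\frac12$, because $M_x(L)+M_x(W)=|L||W|$. If Step 3 is omitted, the same induction therefore gives factor 2, which recovers the bound of Balcan et al. for DEGREE.

At the other end of the hierarchy nothing is lost. Avery (1978, 1991) showed that the score sequence of any oriented graph is realized by a partial order. By (1), this has the following consequence, whose short proof we recall.

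**Proposition 1** *For every tournament $T$ there is a partial order $p$ with $M_p(L)=M_T(L)$ for all $L$.*

*Proof* Start from $T$, and regard non-adjacent pairs as tied. Suppose that $i\to j\to k$ but not $i\to k$. If $k\to i$, delete all three arcs. Otherwise replace the two arcs by $i\to k$. Both operations preserve all degrees and reduce the number of arcs. When neither applies, the relation is transitive. □

No factor below 1 is possible, since $M_p(L)+M_p(U\setminus L)$ is the same for all preferences $p$.

## 5 Lower bounds

One family of tournaments shows that both upper bounds are exact. Let $U=U^+\cup U^-$ with $|U^+|=|U^-|=m$ and $n=2m$, and let $t$ be odd with $1\le t\le m$. Let $p_0$ be the preference that equals $\frac12$ within each part and $\frac12(1+t/m)$ from $U^+$ to $U^-$. Its degrees are the integers $(n-1\pm t)/2$ on $U^\pm$.

By Landau's theorem some tournament $T=T(m,t)$ has these degrees, and $M_T=M_{p_0}$ by (1).

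Consider first the rule that sorts by degree and ties equal degrees. For $t=1$ and $L=U^+$, it makes $m^2$ mistakes while $T$ makes $m(m+1)/2$. So its factor tends to 2.

*Example 1 (weak orders)* Take $m=3t$, so that all values of $p_0$ are at most $\frac23$. Let $p$ be a weak order. If $p$ has at least two levels, let $L$ be its top level. Then

$$M_p(L)=|L||U\setminus L|\ge\tfrac32M_T(L).$$

If $p$ ties everything, let $L=U^-$. Then $M_p(L)=m^2/2$ and $M_T(L)=m^2/3$.

*Example 2 (interval orders)* Take $m=(5t-1)/2$, so that $n-1=5t-2$. In $T$, each element of $U^+$ loses $2t-1$ games and each element of $U^-$ loses $3t-1$. Suppose that an interval order $p$ has a factor below $5/4$. For every $i\in U^+$,

$$\sum_{j\ne i}p(j,i)=M_p(U\setminus\{i\})<\tfrac54(2t-1)<\tfrac{n-1}2 .$$

So every element of $U^+$ is strictly above some element.

Let $z$ be an element whose interval has the smallest right endpoint. Then $z$ is above no element, and an element that is above anything is above $z$. Hence all of $U^+$ is above $z$, and $z\in U^-$. It follows that

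$$M_p(U\setminus\{z\})\ge m+\frac{m-1}2=\frac54(3t-1)=\frac54M_T(U\setminus\{z\}),$$

a contradiction. The smallest instance, $t=1$, has four vertices.

**Theorem 4** *No deterministic reduction has a regret or loss factor below $3/2$ if it outputs weak orders, or below $5/4$ if it outputs interval orders. Both bounds hold on arbitrarily large sets.*

*Proof* Let the classifier induce the tournament of the appropriate example, and let $p$ be the reduction's output. The example supplies a set $L$ on which $M_p(L)/M_T(L)$ is at least the stated constant. Let $D$ put all its mass on $U$ with losers $L$. The optimal losses are then zero, and the two regrets are $M_p(L)/Z$ and $M_T(L)/Z$. □

Example 2 uses labelings with a single winner, but a rare class is not essential. Add $n-2$ winners that beat all the original elements. The classes become equal in size, and the classifier makes no new mistakes. The output still restricts to an interval order on the original elements, so the bound persists.

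## 6 Generalization to graded preferences

**Graded outputs** A semiorder reports each score difference on a three-level scale. More generally, for $q\ge2$, call $p$ a *$q$-level preference* if its values lie in $\{0,\frac1{q-1},\dots,1\}$ and $p(i,j)=\varphi(s_i-s_j)$ for some scores $s$ and some nondecreasing $\varphi$. Linear orders are the case $q=2$, and semiorders are the case $q=3$. Put

$$k=\begin{cases}q-1&\text{if $q$ is even,}\\2(q-1)&\text{if $q$ is odd.}\end{cases}$$

**Theorem 5** *Every tournament has a $q$-level preference with factor $1+1/k$ against it, and no smaller constant works for all tournaments. Hence $1+1/k$ is the optimal regret factor for deterministic reductions with $q$-level outputs.*

*Proof* For the upper bound, use the $q-1$ thresholds $-(q-2),-(q-4),\dots,q-2$. For generic $s$, let $p_s(i,j)$ be the fraction of thresholds below $s_i-s_j$. This is a $q$-level preference, since the thresholds are symmetric about zero.

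The residual $\rho=(k+1)d_T-kd_s$ is an integer vector with sum $\binom n2$. As in (2), it is a Landau vector exactly when $p_s$ has factor $1+1/k$. Choose a generic $s$ minimizing $\|\rho\|^2$, suppose that $\rho$ is not a Landau vector, and apply Lemma 2. Statement (4) holds with the largest threshold $q-2$ in place of 1.

If $q$ is odd, all thresholds are odd, so again no threshold is a sum of two others. A flip changes a preference by $1/(q-1)$, and so changes two residuals by 2. The slides and the perturbation in the proof of Theorem 2 therefore give (3), contradicting minimality.

If $q$ is even, a flip changes two residuals by 1. Merge $B$ into $H$ and raise $H$ until a contact $(h,\ell)$ appears. Flip only this contact, as in Case 1. Since $\rho_h-\rho_\ell\ge2$, the change in $\|\rho\|^2$ is $2-2(\rho_h-\rho_\ell)<0$, again a contradiction.

For the lower bound, note that $s_i\ge s_j$ implies $p(i,j)\ge\frac12$.

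If $q$ is even, $\frac12$ is not a level. On the directed 3-cycle, an element $i$ of highest score has $M_p(\{i\})\ge2(\frac12+\frac1{2k})=1+\frac1k$, whereas $M_T(\{i\})=1$.

If $q$ is odd, take $T=T(m,1)$ with $m=q-1$, so that $k=2m$. Elements of $U^+$ lose $m-1$ games and elements of $U^-$ lose $m$. Suppose that $p$ has a factor below $1+1/k$. For $i\in U^+$,

$$\sum_{j\ne i}p(j,i)<\Big(1+\frac1{2m}\Big)(m-1)<\frac{n-1}2,$$

so $p(i,j)\ge\frac12+\frac1m$ for some $j$. Let $z$ have the lowest score. Then $z\in U^-$, and $p(i,z)\ge\frac12+\frac1m$ for all $i\in U^+$. Thus

$$M_p(U\setminus\{z\})\ge\frac{2m-1}2+1=\Big(1+\frac1k\Big)m,$$

a contradiction.

The statement about regret follows from Lemma 1 and the argument of Theorem 4. □

**Graded inputs** Suppose now that the learned function $c$ takes values in $[0,1]$, as in Cohen et al. (1999), and has regret $r=r_{\rm AUC}(c,D)$. SPLIT still has regret at most $\frac32r$. Theorem 2, however, needs integrality: on two elements with $c(1,2)=\frac13$, every partial order has factor at least $3/2$.

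This obstruction vanishes on large sets. View $c$ as a fractional assignment of each pair to its two elements. By the integrality of bipartite flows, there is a tournament $T$ with $|d_T(i)-d_c(i)|<1$ for all $i$. Then $M_T(L)\le M_c(L)+\min(|L|,n-|L|)$. In the notation of Lemma 1, the conditional regret grows by at most

$$\sum_t(\eta_{t+1}-\eta_t)\min(t,n-t)\le\sum_i|\eta_i-\theta|\qquad\text{for every real }\theta.$$

For binary labels, let $\bar y$ be a majority label and take $\theta=\mathbf E[\bar y/Z(y)\mid U]$. The right side is then at most $\mathbf E[\sum_i|y_i-\bar y|/Z(y)\mid U]\le2/n$. So if all test sets have at least $n$ elements, applying MARGIN to $T$ gives regret at most $\frac54r+\frac5{2n}$.

## 7 Relation to randomized reductions and other work

The quick-sort reduction of Ailon and Mohri (2007) has factor 1 in expectation and needs only $O(n\log n)$ expected classifier calls. Our reductions, like DEGREE, evaluate all pairs. In return, their guarantee holds for one fixed output under all labelings at once, which a single linear order can achieve only with factor 2. The need for randomization below factor 2 is thus a consequence of forbidding ties.

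Predicting partial orders has been studied as a form of abstention. Cheng et al. (2010, 2012) obtain partial orders, including semiorders, by thresholding pairwise preferences. Mao et al. (2023) prove consistency bounds for surrogate losses when the ranker abstains on pairs that are close in the input space. Gionis et al. (2006) fit a weak order to pairwise data by minimizing total disagreement. These objectives differ from ours, which compares the output with the classifier on every hidden bipartition.

The factor 2 also has a geometric form. The Landau vectors make up the permutohedron $P$, whose vertices are the degree vectors of linear orders. Artstein-Avidan et al. (2024) prove that $2P=P+\mathrm{vert}(P)$ for every zonotope, and for the permutohedron this says that a linear order with factor 2 exists. One of their proofs moves radially to the boundary and applies induction to a face. SPLIT follows the same route, but stops when the point is near the center of the current face.

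Theorem 2 is instead a statement about lattice points: five times the degree vector of a tournament is four times that of a semiorder plus that of another tournament. As Sect. 6 shows, its analogue for real points is false. Decreasing a sum of squares by transfers is a standard device in majorization (Marshall and Olkin 1979). What the proof adds is that the required transfer can always be made within the class of semiorders.
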